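# A Sharp Threshold for the Capture Property of Adaptively Regularized Tensor Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welzel, Liu, Hauser and Cartis proved superlinear rates for the tensor method AR$p$, with no lower bound on its regularization parameter, when the iterates start and stay near a minimizer that is locally uniformly convex of order $q<p+1$. We determine how far this extends to bounded runs that merely accumulate at such a minimizer. Let $p\ge4$, let each model be minimized globally, and let the regularization parameter be multiplied by $\gamma_1$ whenever the decrease ratio reaches $\eta_2$. Then all such runs on Morse functions converge if and only if $\gamma_1+\eta_2\ge1$. Below this threshold, an open set of initial data can lead to iterates that jump forever between two nondegenerate minimizers. With no assumption on the other stationary points, convergence can fail for every $\gamma_1<1$, and the function values can decrease arbitrarily slowly. We also give the exact conditions for $p\le3$ and for local and approximate model minimizers. Finally, we settle the conjecture of Welzel et al. on persistent model minimizers: within the range $q<p+1$, it holds if and only if $q<4$.

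## 1. Introduction

The AR$p$ method [3] minimizes a function $f$ by repeatedly minimizing its $p$th-order Taylor polynomial plus a term $\sigma_k\|y-x_k\|^{p+1}$. The ratio of actual to predicted decrease decides whether a step is accepted. If this ratio is at least $\eta_2$, the weight $\sigma_k$ is also multiplied by a factor $\gamma_1\le1$.

For uniformly convex functions of order $q<p+1$ and a large constant weight, Doikov and Nesterov [2] proved convergence of order $p/(q-1)$. Welzel, Liu, Hauser and Cartis [1] carried this over to adaptive weights and local uniform convexity. Their algorithm omits the usual safeguard $\sigma_k\ge\sigma_{\min}>0$, which their local analysis does not need.

Their rates require that the iterates stay near the minimizer $x_*$, or that a particular model minimizer is selected. To justify the first requirement, [1, Theorem 3.7] shows that a run started close enough to $x_*$ can leave only by descending below $f(x_*)$. However, "close enough" depends on $\sigma_0$. As $\sigma_k\to0$ the guaranteed neighbourhood shrinks, and a run might approach $x_*$ without ever entering it. We therefore ask whether AR$p$ has the *capture property*: must a bounded run that accumulates at $x_*$ converge to $x_*$? When it does, the rates of [1] apply to its tail.

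In this paper, we

1. determine exactly for which $p$ and which parameters capture holds, for approximate, local and global model minimizers (Theorem 2.3),
2. show for $p\ge4$ that the dependence on $\sigma_0$ in [1, Theorem 3.7] cannot be removed (Corollary 4.3), and
3. decide the conjecture on persistent minimizers in [1, Section 6] (Theorem 5.1 and Example 5.2).

The most delicate case is that of global model minimizers on Morse functions with $p\ge4$. A long step is possible only while $\sigma_k$ is at most a multiple of the gap $f(x_k)-f(x_*)$. Each reduction of $\sigma_k$ by $\gamma_1$ comes with a reduction of the gap by a factor of about $1-\eta_2$ or better. Capture turns out to be guaranteed exactly when $1-\eta_2\le\gamma_1$. The values $\eta_2=\gamma_1=\frac12$ in the experiments of [1] lie on this boundary. The values $\eta_2=\frac12$, $\gamma_1=\frac13$ of [1, Example 2.3] would not guarantee capture for $p\ge4$.

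Capture theorems are classical for gradient methods [5] and were extended to analytic functions by Absil, Mahony and Andrews [8]. For cubic regularization, Cartis, Gould and Toint [6, Theorem 4.4] prove convergence of the whole sequence from a nondegenerate accumulation point, so our case $p=2$ is essentially known. Cristofari [9] treats regularized methods on pseudoconvex functions. The closest work is that of Rebjock and Boumal [7]. They prove capture for cubic regularization with $\sigma_{\min}>0$ at non-isolated minimizers, and argue that it can fail there for exact trust-region steps. The failures found here occur at isolated, nondegenerate minimizers.

Two familiar devices enter our examples. Orbits that cycle in some coordinates while another contracts appear in Mascarenhas's counterexample for BFGS [10]. Prescribing Taylor polynomials along the iterates is standard in complexity lower bounds [11].

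Section 2 states the algorithm and the classification, and gives a first example. Section 3 proves the sufficient conditions and Section 4 their necessity. Section 5 treats persistent minimizers, and Section 6 concludes.

## 2. The AR$p$ algorithm

Let $p\ge2$, and let $C^p_{\rm Lip}$ consist of the functions $f\in C^p(\mathbb R^n)$, $n\ge1$, whose $p$th derivative has a global Lipschitz constant $L_p$. We write $t_x$ for the $p$th-order Taylor polynomial of $f$ at $x$ and set
$$m_{x,\sigma}(y)=t_x(y)+\sigma\|y-x\|^{p+1}.$$
Taylor's theorem gives
$$|f(y)-t_x(y)|\le \tfrac{L_p}{(p+1)!}\|y-x\|^{p+1}.\tag{2.1}$$

**Algorithm AR$p$** [1, Algorithm 2.1]. Fix $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le1<\gamma_2$ and $\theta>0$. Given $x_0$ and $\sigma_0>0$, repeat the following while $\nabla f(x_k)\ne0$.

1. With $t_k=t_{x_k}$ and $m_k=m_{x_k,\sigma_k}$, choose $y_k$ such that $m_k(y_k)<m_k(x_k)$. Put $s_k=y_k-x_k$.
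2. Compute $\rho_k=\big(f(x_k)-f(y_k)\big)/\big(f(x_k)-t_k(y_k)\big)$.
3. Set
$$(x_{k+1},\sigma_{k+1})=\begin{cases}(y_k,\gamma_1\sigma_k)&\text{if }\rho_k\ge\eta_2,\\ (y_k,\sigma_k)&\text{if }\eta_1\le\rho_k<\eta_2,\\ (x_k,\gamma_2\sigma_k)&\text{if }\rho_k<\eta_1.\end{cases}$$

An iteration is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. We consider three increasingly restrictive rules in step 1:

- **(A)** $\|\nabla m_k(y_k)\|\le\theta\|s_k\|^p$, the condition used in the analysis of [1];
- **(L)** $y_k$ is a local minimizer of $m_k$;
- **(G)** $y_k$ is a global minimizer of $m_k$.

A *run* is an infinite sequence generated by the algorithm. It is *bounded* if $(x_k)$ is bounded. Every run satisfies $\sigma_k\le\sigma_{\max}$ for some finite $\sigma_{\max}$ [1, Lemma 2.2], so it has infinitely many successful iterations. If $\rho_k\ge\eta>0$, then
$$f(x_k)-f(x_{k+1})\ge\eta\big(f(x_k)-t_k(y_k)\big)=\eta\big(f(x_k)-m_k(y_k)+\sigma_k\|s_k\|^{p+1}\big).\tag{2.2}$$

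As in [1], $M^q(f)$ with $q\ge2$ denotes the set of local minimizers $x_*$ for which
$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\mu_q\|x-y\|^q$$
on a closed ball $B(x_*,r_q)$, for some $\mu_q,r_q>0$. On this ball [1, Lemma 3.2],
$$f(x)-f(x_*)\ge\tfrac{\mu_q}{q}\|x-x_*\|^q,\qquad\|\nabla f(x)\|\ge\mu_q\|x-x_*\|^{q-1}.\tag{2.3}$$

**Definition 2.1.** AR$p$, with given parameters and a given rule, has the *capture property* on a class of functions if the following holds for every $f$ in the class. Every bounded run with an accumulation point $x_*\in M^q(f)$, $q<p+1$, converges to $x_*$.

**Definition 2.2.** The class $\mathcal R^p$ consists of those $f\in C^p_{\rm Lip}$ for which every stationary point $z$ has a neighbourhood on which
$$\|\nabla f(x)\|\ge\mu\|x-z\|^{q-1}.\tag{2.4}$$
Here $\mu>0$ and $q\in[2,p+1)$ may depend on $z$.

By (2.3), the minimizers studied in [1] satisfy (2.4). So does every stationary point with a nonsingular Hessian. Hence $\mathcal R^p$ contains all Morse functions in $C^p_{\rm Lip}$, that is, all those whose stationary points are nondegenerate.

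**Theorem 2.3.** *AR$p$ has the capture property if and only if the condition in the following table holds. The last column is unchanged if $\mathcal R^p$ is replaced by the class of Morse functions in $C^p_{\rm Lip}$.*

| Rule | on $C^p_{\rm Lip}$ | on $\mathcal R^p$ |
|---|---|---|
| (A) | $p=2$ or $\gamma_1=1$ | $p=2$ or $\gamma_1=1$ |
| (L) | $p\le3$ or $\gamma_1=1$ | $p\le3$ or $\gamma_1=1$ |
| (G) | $p\le3$ or $\gamma_1=1$ | $p\le3$ or $\gamma_1+\eta_2\ge1$ |

Sufficiency follows from Theorems 3.3 and 3.5. Necessity follows from Example 2.4 and Theorems 4.2 and 4.4.

### 2.1. Jumps between minimizers

The basic mechanism is easiest to see under rule (A).

**Example 2.4.** Let $p\ge3$ and $\gamma_1\le\lambda<1$. Choose a smooth odd function $g$ with $g'(0)>0$, $g(u)>0$ for $u>0$, and $g(u)=(3u+1)/(u+1)$ for $u\ge\frac12$. Define
$$f(u,v)=\theta\Big(\int_1^u(\tau^2-1)g(\tau)\,d\tau+v^2\Big).$$
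This function is even in $u$ and equals the cubic $\theta\big((u-1)^2(u+1)+v^2\big)$ for $u\ge\frac12$. It is a Morse function in $C^p_{\rm Lip}$, with minimizers $(\pm1,0)$ and a saddle at the origin.

Take $0<v_0\le1$ and $3^{p+1}\sigma_0<\theta(1-\lambda)v_0^2$. We claim that
$$x_k=\big((-1)^k,\lambda^{k/2}v_0\big),\qquad\sigma_k=\gamma_1^k\sigma_0$$
is a run under rule (A). The Taylor polynomial $t_k$ is the cubic above or its mirror image. Thus $t_k(x_{k+1})=f(x_{k+1})$ and $\rho_k=1$. Since $2\le\|s_k\|\le3$,
$$m_k(x_k)-m_k(x_{k+1})\ge\theta(1-\lambda)\lambda^kv_0^2-3^{p+1}\gamma_1^k\sigma_0>0$$
and
$$\|\nabla m_k(x_{k+1})\|\le5\theta+(p+1)3^p\sigma_0\le\big(5+\tfrac{p+1}3\big)\theta\le2^p\theta\le\theta\|s_k\|^p.$$
This proves the claim. Every iteration is very successful, yet both minimizers are accumulation points.

## 3. Capture at locally uniformly convex minimizers

### 3.1. Capture without assumptions on other stationary points

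We first show that a failure of capture forces the Taylor polynomial at $x_*$ to take the value $f(x_*)$ at a second point.

**Lemma 3.1.** *Let $f\in C^p_{\rm Lip}$. Suppose that a bounded run under rule (A) accumulates at $x_*\in M^q(f)$ but does not converge. Then $\liminf\sigma_k=0$, and there is $z\ne x_*$ with $t_{x_*}(z)=f(z)=f(x_*)$. Under rule (L), also $\nabla t_{x_*}(z)=0$.*

*Proof.* By monotonicity, $f(x_k)\to f(x_*)$. For small $r\le r_q$ there are infinitely many $k$ with $x_k\in B(x_*,r)$ and $x_{k+1}\notin B(x_*,r)$. These iterations are successful, and (2.3) gives $x_k\to x_*$ along them. Pass to a subsequence on which $y_k\to z$. Then $\|z-x_*\|\ge r$ and $f(z)=f(x_*)$.

The left side of (2.2) tends to zero. Along the subsequence we therefore have $f(x_k)-t_k(y_k)\to0$ and $\sigma_k\|s_k\|^{p+1}\to0$. Hence $t_{x_*}(z)=f(x_*)$ and $\sigma_k\to0$. Under rule (L), taking limits in $\nabla m_k(y_k)=0$ gives the last claim. ∎

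**Lemma 3.2.** *If $f\in C^p_{\rm Lip}$ and $x_*\in M^q(f)$ with $q<\min\{4,p+1\}$, then $\nabla^2f(x_*)$ is positive definite.*

*Proof.* Suppose that $h^T\nabla^2f(x_*)h=0$ with $h\ne0$. Then $f(x_*+\tau h)-f(x_*)=O(|\tau|^3)$. If $p\ge3$, the cubic term vanishes by minimality, and the difference is $O(\tau^4)$. In both cases this contradicts (2.3). ∎

**Theorem 3.3.** *AR$p$ has the capture property on $C^p_{\rm Lip}$ under rule (A) if $\gamma_1=1$ or $p=2$, and under rule (L) if $p=3$.*

*Proof.* Suppose that capture fails, and apply Lemma 3.1. If $\gamma_1=1$, then $\sigma_k\ge\sigma_0$, a contradiction. If $p\le3$, write
$$\phi(\tau)=t_{x_*}\big(x_*+\tau(z-x_*)\big)-f(x_*)=a\tau^2+b\tau^3.$$
Lemma 3.2 gives $a>0$. For $p=2$ we have $b=0$, so $a=\phi(1)=0$. For $p=3$ and rule (L), we have $a=3\phi(1)-\phi'(1)=0$. Both conclusions contradict $a>0$. ∎

### 3.2. Choosing the global minimizer

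Under rule (G), the trial point can be compared with any nearby point of low function value. The next lemma supplies such a point. Its proof is a variational argument of the kind commonly used for error bounds [12].

**Lemma 3.4.** *Suppose that (2.4) holds near $z$. For all $x$ close enough to $z$ with $f(x)>f(z)$,*
$$\operatorname{dist}\big(x,\{f\le f(z)\}\big)^q\le\frac{2^qq}{\mu}\big(f(x)-f(z)\big).$$

*Proof.* Let $y$ minimize $\max\{f(y)-f(z),0\}+\frac\mu q\|y-x\|^q$. Comparison with $x$ gives $\frac\mu q\|y-x\|^q\le f(x)-f(z)$, so $y$ is close to $z$. If $f(y)\le f(z)$, we are done. Otherwise, first-order optimality gives $\|\nabla f(y)\|=\mu\|y-x\|^{q-1}$. By (2.4), $\|y-z\|\le\|y-x\|$. Thus $\|x-z\|\le2\|y-x\|$, and the point $z$ gives the bound. ∎

**Theorem 3.5.** *Let $f\in\mathcal R^p$ and $\gamma_1+\eta_2\ge1$. Every bounded run under rule (G) satisfies $\sum_k\|x_{k+1}-x_k\|^{p+1}<\infty$ and converges to a stationary point.*

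*Proof.* Let $f_*=\lim f(x_k)$ and $\Delta_k=f(x_k)-f_*>0$. Let $Z$ be the set of accumulation points. Each $z\in Z$ has $f(z)=f_*$ and is a limit of $x_k$ along successful iterations. For these iterations and every fixed $y$, rule (G) and (2.2) give
$$f(x_k)-f(x_{k+1})\ge\eta_1\big(f(x_k)-m_{x_k,\sigma_{\max}}(y)\big).$$
In the limit, $m_{z,\sigma_{\max}}(y)\ge f(z)$ for all $y$, so $\nabla f(z)=0$. Stationary points are isolated by (2.4), so the compact set $Z$ is finite.

Applying Lemma 3.4 at each point of $Z$, and using $q<p+1$, we find $C,\kappa>0$ such that
$$\operatorname{dist}\big(x_k,\{f\le f_*\}\big)^{p+1}\le C\Delta_k^{1+\kappa}$$
for all large $k$. Evaluating $m_k$ at a nearest point of $\{f\le f_*\}$ and using (2.1) gives
$$m_k(y_k)\le f_*+\epsilon_k\Delta_k,\qquad\epsilon_k=C\big(\sigma_{\max}+\tfrac{L_p}{(p+1)!}\big)\Delta_k^\kappa.$$
If $\rho_k\ge\eta$ with $\eta\in\{\eta_1,\eta_2\}$, then (2.2) yields
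$$\Delta_{k+1}\le(1-\eta+\epsilon_k)\Delta_k-\eta_1\sigma_k\|s_k\|^{p+1}.\tag{3.1}$$
Since $\epsilon_k\to0$, the gaps eventually decrease geometrically along the successful iterations. The sum of $\epsilon_k$ over these iterations is therefore finite.

Now consider $w_k=\Delta_k/\sigma_k$. In an unsuccessful iteration, $w_{k+1}\le w_k$. In a successful iteration with $k$ large,
$$w_{k+1}\le(1+\epsilon_k/\gamma_1)\,w_k-\eta_1\|s_k\|^{p+1}.\tag{3.2}$$
If $\rho_k<\eta_2$, this follows by dividing (3.1), with $\eta=\eta_1$, by $\sigma_k$. If $\rho_k\ge\eta_2$, divide (3.1), with $\eta=\eta_2$, by $\gamma_1\sigma_k$ and use $1-\eta_2\le\gamma_1$.

The product of the factors $1+\epsilon_k/\gamma_1$ over the successful iterations converges, so $w_k$ is bounded. Summing (3.2) then gives $\sum\|x_{k+1}-x_k\|^{p+1}<\infty$. Thus the steps tend to zero while the iterates approach the finite set $Z$. It follows that the run converges. ∎

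## 4. Sharpness of the capture results

Throughout this section, $p\ge4$.

### 4.1. Two nondegenerate minimizers

We construct a double well for which the model at one well has a minimizer near the other. A parameter $b\in(0,1)$ controls the position of this minimizer, and a parameter $D$ with $0<|D|<1$ controls its depth.

Let $d\in\{p-1,p\}$ be even and let $K\ge1$. Define
$$P(u)=\frac{u^d-1}{d}-\frac{u^2-1}{2},\qquad W(u,v)=K\big(P(u)+v^d\big)+v^2,$$
$$Q(u)=b\,\omega^{p-1}+(b^2+pb-D)\,\omega^p+N\omega^{2p},\qquad\omega=\frac{1-u^2}4.$$
Here $N$ is so large that $Q\ge-\frac12$ on $\mathbb R$. With $\ell=(1-u)/2$ we have $\omega=\ell(1-\ell)$, so
$$Q(u)=b\,\ell^{p-1}+(b^2+b-D)\,\ell^p+O(\ell^{p+1})\qquad(u\to1).\tag{4.1}$$

Our function is the polynomial $W+Q(u)v^2$, cut off so that it belongs to $C^p_{\rm Lip}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to $1$ on $[-2,2]$. Set
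$$f(u,v)=W(u,v)+\chi(u)Q(u)\int_0^v2\tau\chi(\tau)\,d\tau.\tag{4.2}$$
The polynomial $W$ has degree at most $p$, and every derivative of the second term is bounded. Hence $f\in C^p_{\rm Lip}$. Moreover, $f\ge W/2$, and
$$\partial_vf=Kdv^{d-1}+2v\big(1+\chi(u)\chi(v)Q(u)\big)$$
vanishes only for $v=0$. Since $P'(u)=u(u^{d-2}-1)$, the stationary points are a saddle at the origin and the global minimizers $z_\pm=(\pm1,0)$, where $f=0$. At these three points the Hessian is $\operatorname{diag}(KP'',2+2Q)$, which is nonsingular. Thus $f$ is a coercive Morse function, and it is even in $u$.

Put $\delta=2^{-p-2}\min\{|D|,1+D\}$.

**Lemma 4.1.** *Choose $K$ large enough and then $e_0>0$ small enough. Let $x=(1+\xi,e)$ and $\sigma$ satisfy*
$$0<|e|<e_0,\qquad|\xi|<|e|^{3/2},\qquad0<\sigma<\delta e^2.\tag{4.3}$$
*The following statements hold, with error terms uniform in $\xi$ and $\sigma$.*

*(a) The model $m_{x,\sigma}$ has a strict local minimizer $\hat y=(-1,-be)+O(e^2)$ with $m_{x,\sigma}(\hat y)<f(x)$. It satisfies*
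$$\frac{f(\hat y)}{f(x)}=b^2+O(e),\qquad\frac{f(x)-f(\hat y)}{f(x)-t_x(\hat y)}=\frac{1-b^2}{1+D}+O(e).$$

*(b) Let $D>0$. If $m_{x,\sigma}$ has a global minimizer $y\ne\hat y$, then $p$ is odd, $\sigma<\delta e^2/\gamma_2$ and $f(y)>f(x)$.*

*Proof.* Let $Q_j$ be the Taylor polynomial of degree $j$ of $Q$ at $1+\xi$. Expanding $v^2$ about $e$ gives $t_x=W+E$, where
$$E(u,v)=Q_{p-2}(u)(v-e)^2+2e\,Q_{p-1}(u)(v-e)+e^2Q_p(u).\tag{4.4}$$
By (4.1), up to polynomials with coefficients of size $O(\xi)$,
$$Q_{p-2}=0,\qquad Q_{p-1}=b\ell^{p-1},\qquad Q_p=b\ell^{p-1}+(b^2+b-D)\ell^p.\tag{4.5}$$

(a) Substitute $y=(-1+eU,eV)$. At $u=-1$ we have $\ell=1$ and $P''=d-2$. Hence
$$e^{-2}t_x(y)=\tfrac{K(d-2)}2U^2+(V+b)^2-D+O(e),$$
$$e^{-2}\sigma\|y-x\|^{p+1}=2^{p+1}\sigma/e^2+O(e).$$
Both error terms are $O(e)$ in the $C^2$ norm on any fixed disc in the $(U,V)$ plane. On any such disc with $(0,-b)$ in its interior, the rescaled model is therefore strongly convex for small $e$, with minimizer $(0,-b)+O(e)$. This defines $\hat y$ and gives
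$$t_x(\hat y)=-De^2+O(e^3),\qquad m_{x,\sigma}(\hat y)\le\big(-D+2^{p+1}\delta+O(e)\big)e^2.\tag{4.6}$$
From (4.2), $f(x)=e^2+O(e^3)$ and $f(\hat y)=b^2e^2+O(e^3)$. Since $-D+2^{p+1}\delta\le(1-D)/2<1$, all claims in (a) follow.

(b) By (4.6), a global minimizer $y$ has $m_{x,\sigma}(y)\le-De^2/4$. By (4.4) and (4.5), the polynomial $E$ has degree at most $p$ and coefficients of size $O(e)$. It does not depend on $K$, and $E(z_\pm)=O(e^2)$.

Suppose first that $\|y\|\le2$, and let $r$ be the distance from $y$ to $\{z_+,z_-\}$. There are constants $c,C>0$ with $W(y)\ge cr^2$ and $|E(y)|\le C(|e|r+e^2)$. As $m_{x,\sigma}(y)<0$, we obtain $r=O(e)$. Within distance $O(e)$ of $z_+$, the three polynomials in (4.5) are $O(e)$, so $m_{x,\sigma}\ge E=O(e^3)$ there. This is incompatible with $m_{x,\sigma}(y)\le-De^2/4$. Thus $y$ is within $O(e)$ of $z_-$, and the strong convexity in (a) gives $y=\hat y$.

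A global minimizer $y\ne\hat y$ must therefore have $\|y\|>2$. In this region $W(y)\ge Kc_0\|y\|^d$, $|E(y)|\le C_0|e|\|y\|^p$ and $\|y-x\|\ge\|y\|/4$, with $c_0,C_0>0$ independent of $K$. In particular, $f(y)\ge W(y)/2>f(x)$. Also,
$$0>m_{x,\sigma}(y)\ge Kc_0\|y\|^d-C_0|e|\|y\|^p+4^{-p-1}\sigma\|y\|^{p+1}.$$
For $d=p$ and small $e$ this is impossible. For $d=p-1$, the arithmetic–geometric mean inequality applied to the first and last terms gives $\sigma<4^pC_0^2e^2/(Kc_0)$. For large $K$, this bound is less than $\delta e^2/\gamma_2$. ∎

**Theorem 4.2.** *Let $p\ge4$.*

*(i) If $\gamma_1<\lambda<1-\eta_2$, there are a function (4.2) and a nonempty open set $\mathcal U$ of pairs $(x_0,\sigma_0)$ such that every run from $\mathcal U$ under rule (G) accumulates at both $z_+$ and $z_-$. Along the successful iterations,*
$$f(x_{k+1})/f(x_k)\to\lambda.$$
*For even $p$, every model in the run has a unique global minimizer and every iteration is very successful.*

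*(ii) If $\gamma_1<\lambda<1$, there are such $f$ and $\mathcal U$ for which every pair in $\mathcal U$ starts a run under rule (L) that accumulates at both $z_+$ and $z_-$. All its iterations are very successful, and $f(x_{k+1})/f(x_k)\to\lambda$.*

*Proof.* Let $b=\sqrt\lambda$. In (i), choose $D>0$ so small that $(1-\lambda)/(1+D)>\eta_2$. In (ii), choose $D=-\lambda$, so that this ratio equals $1$. Define
$$\mathcal U=\big\{((u,v),\sigma):\ 0<|v|<e_0,\ \ \big||u|-1\big|<|v|^{3/2},\ \ 0<\sigma<\delta v^2\big\}.$$
Since $f$ is even in $u$, Lemma 4.1 applies near both wells. We show that $\mathcal U$ is invariant for small $e_0$. Write $x_k=(u_k,v_k)$.

If $y_k=\hat y$, the iteration is very successful by Lemma 4.1(a). The iterate changes wells, with
$$v_{k+1}=-bv_k+O(v_k^2),\qquad|u_{k+1}|-1=O(v_k^2).$$
The first two conditions defining $\mathcal U$ are therefore preserved. Since $\gamma_1<b^2$, we also have $\sigma_{k+1}<\gamma_1\delta v_k^2<\delta v_{k+1}^2$.

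In (ii) we always choose $y_k=\hat y$. In (i), Lemma 4.1(b) shows that any other choice requires odd $p$ and is rejected. It then gives $\sigma_{k+1}=\gamma_2\sigma_k<\delta v_k^2$, so the run again remains in $\mathcal U$.

As $v_k\ne0$, the algorithm never terminates. It therefore has infinitely many successful iterations. Each of them changes wells, and $v_k\to0$. Lemma 4.1(a) gives the limiting ratio. ∎

Outside $[-2,2]^2$, the proof uses only the bound $f\ge W/2$. The same runs therefore occur for the polynomial $W+Q(u)v^2$ itself.

A single jump needs no condition on $\gamma_1$. This shows that the neighbourhood in [1, Theorem 3.7] can have radius as small as $O(\sqrt{\sigma_0})$.

**Corollary 4.3.** *For $p\ge4$ and any algorithm parameters, there are a function (4.2) and $C>0$ with the following property. For every small enough $\sigma_0$, there is $x_0$ with $\|x_0-z_+\|=C\sqrt{\sigma_0}$ from which rule (G) gives $\|x_1-z_+\|>1$ and $f(x_1)>f(z_+)$.*

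*Proof.* Choose $b,D>0$ with $(1-b^2)/(1+D)>\eta_2$. Apply Lemma 4.1 at $x_0=(1,e)$ with $e=\sqrt{\gamma_2\sigma_0/\delta}$. Part (b) gives $y_0=\hat y$, and part (a) shows that this point is accepted and has $f(\hat y)>0$. ∎

A ball of uniform convexity about $z_+$ cannot contain the saddle, so $x_1$ lies outside every such ball.

### 4.2. A flat second minimizer

Theorem 3.5 makes an assumption on all stationary points, whereas [1] makes one only at $x_*$. We now show that the additional assumption cannot be dropped. In the example, the method waits in a shallow well while $\sigma_k$ decreases, visits $x_*$, and leaves for a lower shallow well.

**Theorem 4.4.** *Let $p\ge4$, $\gamma_1<1$ and $\sigma_0>0$, and let $\varepsilon_k\to0$ be any positive sequence. There are $x_0$ and a coercive function $f\in C^\infty(\mathbb R)\cap C^p_{\rm Lip}$ with $f\ge0$, zero set $\{0,1\}$ and $f''(0)=2$, such that the following holds under rule (G). The algorithm does not terminate, $\rho_k\ge1$ for all $k$, and both $0$ and $1$ are accumulation points. Moreover, for infinitely many $k$,*
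$$f(x_k)\ge\varepsilon_k\quad\text{and}\quad|f'(x_k)|\ge\varepsilon_k.$$

*Proof.* **Construction.** Let $a_1>0$ be small enough, depending on $p$, and define
$$\beta_j=\exp(-1/a_j),\qquad a_{j+1}=\exp(-1/\beta_j),\qquad I_j=a_j\big[\tfrac78,\tfrac98\big],\qquad J_j=1+\beta_j\big[\tfrac78,\tfrac98\big].$$
Put $H(y)=y^2(y-1)^2$ and $S_j(y)=H(y)+2\beta_j(2-y)$. Since $2y-1\le y^2$,
$$S_j(y)\le3\beta_j\quad\Longrightarrow\quad H(y)\le\beta_j(2y-1)\quad\Longrightarrow\quad|y-1|\le\sqrt{\beta_j}.\tag{4.7}$$
On the last interval, $S_j''\ge1$ and $S_j\ge\beta_j$. As $S_j(1)=2\beta_j$, the polynomial $S_j$ has a unique global minimizer $z_j$, and $z_j=1+\beta_j+O(\beta_j^2)$.

Choose $0<\delta_j\le a_{j+2}^5$ so small that
$$\sigma_0\gamma_1^k\le\delta_j\quad\Longrightarrow\quad\varepsilon_{k+1}\le a_{j+1}^3.\tag{4.8}$$
Define
$$V_j(y)=(y-a_{j+1})^2\big((y-z_j)^2+a_{j+1}^4\big),\qquad T_j=a_{j+1}+\delta_jV_j.$$

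Let $f_0$ be smooth, positive outside $\{0,1\}$ and equal to $H$ outside $[\frac12,2]$, and let it vanish at $1$ together with all its derivatives. Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $[\frac34,\frac54]$ and equal to $1$ on $[\frac78,\frac98]$. Set
$$f(y)=f_0(y)+\sum_{j\ge1}\varphi\Big(\frac y{a_j}\Big)(S_j-f_0)(y)+\sum_{j\ge1}\varphi\Big(\frac{y-1}{\beta_j}\Big)(T_j-f_0)(y).$$
The summands have disjoint supports. For each fixed $r$, the $j$th term of the first series has $C^r$ norm $O(\beta_ja_j^{-r})$. The $j$th term of the second has $C^r$ norm $O(a_{j+1}\beta_j^{-r}+\beta_j)$, because $f_0$ is flat at $1$. Both series thus converge in every $C^r$ norm.

It follows that $f$ is smooth, equals $H$ outside a compact set, and has $f''(0)=2$. On each support it is a convex combination of positive functions, so its zero set is $\{0,1\}$. Finally, $f=S_j$ on $I_j$ and $f=T_j$ on $J_j$. Since $p\ge4$, these quartics are the Taylor polynomials of $f$ on the respective intervals.

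**Leaving $J_j$.** Write $a=a_{j+1}$, and suppose that
$$x_k\in J_j,\qquad V_j(x_k)\le a^3,\qquad V_j'(x_k)\ne0.\tag{4.9}$$
The decrease in the model gives
$$\delta_jV_j(y_k)+\sigma_k|s_k|^{p+1}\le\delta_ja^3.\tag{4.10}$$
Hence $y_k$ lies within $3a^{3/2}$ of $z_j$ or of $a$, so $y_k\in J_j\cup I_{j+1}$.

If $y_k\in J_j$, then $\rho_k=1$. Also $|f'(y_k)|=(p+1)\sigma_k|s_k|^p\ne0$, so (4.9) holds at $x_{k+1}$. This cannot continue forever. If it did, then $\sigma_k\to0$ and $m_k(a)\to a$, whereas $m_k\ge a+\delta_j\min_{J_j}V_j>a$ on $J_j$.

Thus $y_k\in I_{j+1}$ for some $k$. At this iteration $f(y_k)=S_{j+1}(y_k)\le a\le T_j(y_k)$, so $\rho_k\ge1$. Since $|s_k|\ge\frac12$, inequality (4.10) gives
$$\sigma_k\le2^{p+1}a^3\delta_j\le\delta_j\le a_{j+2}^5.\tag{4.11}$$

**Leaving $I_j$.** Again write $a=a_{j+1}$, and suppose that $x_k\in I_j$ and $\sigma_k\le a^5$. Here $f'(x_k)\ge a_j>0$. We have $S_j(y_k)\le m_k(1)\le3\beta_j$, so (4.7) applies to $y_k$. Therefore
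$$|y_k-z_j|\le|S_j'(y_k)|=(p+1)\sigma_k|s_k|^p=O(a^5).$$
Consequently $y_k\in J_j$ and $V_j(y_k)\le a^3$. Furthermore,
$$V_j'(y_k)=2(y_k-a)\big[(y_k-z_j)^2+a^4+(y_k-a)(y_k-z_j)\big]>0.$$
Since $f(y_k)\le2a\le\beta_j\le S_j(y_k)$, we have $\rho_k\ge1$. Hence $x_{k+1}$ satisfies (4.9).

**Conclusion.** The point $x_0=z_1$ satisfies (4.9) with $j=1$. By induction and (4.11), the run visits $J_1,I_2,J_2,I_3,\dots$, always with $\rho_k\ge1$. In particular, $\sigma_k=\sigma_0\gamma_1^k$. Whenever $x_{k+1}\in I_{j+1}$, (4.8) and (4.11) give $\varepsilon_{k+1}\le a_{j+1}^3$. Both $f$ and $f'$ exceed $a_{j+1}^3$ on $I_{j+1}$, which proves the last claim. ∎

## 5. Persistent minimizers

The jumps above can be avoided by a suitable choice of model minimizer. Let $\mathcal C_{x,\sigma}$ be the connected component of $\{m_{x,\sigma}\le f(x)\}$ that contains $x$. Let $x_*\in M^q(f)$ with $q<p+1$, and fix $\eta<1$. By [1, Lemma 3.11], if $x_k$ is close enough to $x_*$, then every trial point in $\mathcal C_{x_k,\sigma_k}$ allowed by rule (A) has $\rho_k\ge\eta$.

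Following [1, 4], a point $y$ is a *persistent* minimizer of $m_{x,\sigma}$ if there is a continuous curve $\psi:[\sigma,\infty)\to\mathbb R^n$ such that $\psi(\sigma)=y$ and each $\psi(\tau)$ is a local minimizer of $m_{x,\tau}$. Welzel et al. [1, Section 6] conjecture that, for $x$ near $x_*$, a persistent minimizer always exists and every persistent minimizer lies in $\mathcal C_{x,\sigma}$. We prove the second assertion in general and the first for $q<4$.

**Theorem 5.1.** *Let $f\in C^p_{\rm Lip}$ and $x_*\in M^q(f)$ with $q<p+1$. There is a neighbourhood of $x_*$ such that, for every $x$ in it and every $\sigma>0$, all persistent minimizers of $m_{x,\sigma}$ lie in $\mathcal C_{x,\sigma}$. If $q<4$, a persistent minimizer exists for all these $x$ and $\sigma$.*

*Proof.* By [1, Lemma 3.8], there are $\mu'>0$ and a closed ball $B$ about $x_*$ such that, for $x,y\in B$,
$$f(x)\ge t_x(y)+\nabla t_x(y)^T(x-y)+\mu'\|y-x\|^q,\tag{5.1}$$
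$$t_x(y)\ge f(x)+\nabla f(x)^T(y-x)+\mu'\|y-x\|^q.\tag{5.2}$$
By (5.2), every $y\in B$ with $t_x(y)\le f(x)$ satisfies $\mu'\|y-x\|^{q-1}\le\|\nabla f(x)\|$. For $x$ near $x_*$, all such points are therefore interior to $B$.

If $y\in B$ is stationary for $m_{x,\tau}$, then $\nabla t_x(y)^T(x-y)=(p+1)\tau\|y-x\|^{p+1}$. Thus (5.1) gives
$$m_{x,\tau}(y)\le f(x)-\mu'\|y-x\|^q.\tag{5.3}$$
In particular, no model $m_{x,\tau}$ has a stationary point on $\partial B$.

Now let $\psi$ be a curve as in the definition of persistence. For a constant $C$ independent of $\tau$, stationarity gives
$$(p+1)\tau\|\psi(\tau)-x\|^p=\|\nabla t_x(\psi(\tau))\|\le C\big(1+\|\psi(\tau)-x\|^{p-1}\big).$$
Hence $\psi(\tau)\to x$ as $\tau\to\infty$. The curve cannot cross $\partial B$, so it lies in $B$. By (5.3),
$$m_{x,\sigma}(\psi(\tau))\le m_{x,\tau}(\psi(\tau))\le f(x)\qquad(\tau\ge\sigma).$$
The curve together with $x$ is thus a connected subset of the sublevel set. This proves $\psi(\sigma)\in\mathcal C_{x,\sigma}$.

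If $q<4$, Lemma 3.2 allows us to take $B$ so small that $t_x$ is strongly convex on $B$ for all $x\in B$. Each $m_{x,\tau}$ then has a unique minimizer over $B$. This minimizer satisfies $t_x\le f(x)$, so it is interior. By uniqueness and compactness it depends continuously on $\tau$, which gives the required curve. ∎

Existence fails for every remaining pair $(p,q)$, already in one dimension.

**Example 5.2.** Let $4\le q<p+1$, so that $p\ge4$. Choose $f\in C^p_{\rm Lip}$ whose derivative on $[-1,1]$ is
$$g(y)=y^3+y^p+y^{p+1}.$$
Near $0$ we have $f''(y)\ge y^2$, so $0\in M^4(f)\subseteq M^q(f)$. Take any $x\in(-1,0)$ such that $g<0$ on $[x,0)$. We claim that
$$m_{x,\sigma}\text{ has no persistent minimizer if }\ \sigma\le\tfrac1{p+1}-|x|.\tag{5.4}$$

Expanding $g$ about $x$ gives $t_x'(y)=g(y)-(y-x)^p(1+px+y)$. Thus, for $y\ge x$,
$$m_{x,\tau}'(y)=g(y)+(y-x)^p\big((p+1)\tau-1-px-y\big).\tag{5.5}$$
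The point $x$ is never stationary for the model. If $0$ is stationary, the last bracket vanishes at $y=0$, and $m_{x,\tau}''(0)=-|x|^p<0$. Hence neither $x$ nor $0$ is a local minimizer for any $\tau$.

Let $\psi$ be a continuous curve of local minimizers on $[\sigma,\infty)$. As above, $\psi(\tau)\to x$. For large $\tau$ we have $t_x'(\psi(\tau))<0$, so stationarity forces $\psi(\tau)>x$. By continuity, the whole curve lies in $(x,0)$. Since $g<0$ there, (5.5) gives
$$(p+1)\sigma>1+px+\psi(\sigma)>1+(p+1)x.$$
This proves (5.4).

The obstruction also recurs along runs. Consider the variant of AR$p$ that uses a persistent minimizer if there is one, and otherwise multiplies $\sigma_k$ by $\gamma_2$. Start it at $x_0<0$ close to $0$ in Example 5.2, with $\gamma_1=\gamma_2^{-\alpha}<1$. Its iterates remain in $[x_0,0)$. By Theorem 5.1, (5.3) and [1, Lemma 3.11], every step it takes is very successful.

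By (5.4), the weights $\sigma_k$ stay bounded away from zero. If $n_k$ of the first $k$ models have no persistent minimizer, then $\sigma_k=\sigma_0\gamma_2^{\,n_k-\alpha(k-n_k)}$. Therefore
$$\liminf_{k\to\infty}\frac{n_k}{k}\ge\frac{\alpha}{1+\alpha}.$$
This is the proportion of unsuccessful iterations found for global model minimizers in [1, Theorem 4.4], although here these iterations cost no function evaluation.

## 6. Discussion and Conclusion

Our examples do not contradict the theorems of [1]. They mark the limits of their hypotheses. By Lemma 3.1, any safeguard $\sigma_{\min}>0$ gives capture. Theorem 2.3 says exactly when that safeguard can be omitted without losing this property.

For global model minimizers on $\mathcal R^p$, the condition $\gamma_1+\eta_2\ge1$ takes the place of the safeguard and still permits $\sigma_k\to0$. It involves no constants of the objective function, and the defaults $\gamma_1=0.5$, $\eta_2=0.95$ of [4] satisfy it. For $p\ge4$ and $\gamma_1<1$, no condition on the parameters suffices for arbitrary local model minimizers, or for arbitrary functions in $C^p_{\rm Lip}$.

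These are worst-case statements. The set of initial data in Theorem 4.2 is open, but Lemma 3.1 shows that the function must be special: both $f$ and $t_{x_*}$ must take the value $f(x_*)$ at a common second point. We have not decided whether $\gamma_1+\eta_2\ge1$ gives capture under rule (G) for analytic functions whose other stationary points violate (2.4).

Persistent minimizers avoid the jumps whenever they exist near $x_*$. At degenerate minimizers they may fail to exist arbitrarily close to the solution, so a subproblem solver that aims for them needs a fallback even in the local regime.
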